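# The Possible Facet Conditions for Clique Partitioning Inequalities with Linear Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several families of inequalities for the clique partitioning polytope place a fixed pattern of coefficients on node sets of variable cardinality. We ask which conditions on the cardinalities can be necessary and sufficient for a facet, and we answer this for patterns whose best right-hand side grows at most linearly with the number of nodes. If the growth is linear with all sets free to grow, the condition is a computable Boolean combination of linear inequalities and congruences. Suppose instead that some sets may be held at one node, and that the cardinalities are affine functions of integer parameters. Then the conditions that occur are exactly those built, using "and" and "or", from linear inequalities, congruences and polynomial conditions $p\neq0$. One fixed node suffices to produce all of them.

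**Key Words:** clique partitioning problem; polyhedral combinatorics; Presburger arithmetic

## 1 Introduction

An instance of the *clique partitioning problem* (CPP) consists of a complete graph on $n$ nodes with rational edge weights. A solution splits the nodes into cliques, and one seeks to maximise the weight lying inside the cliques. If $x_{uv}$ indicates that $u$ and $v$ share a clique, the solutions are the binary vectors that satisfy

$$x_{uv}+x_{vw}-x_{uw}\le 1\qquad(u,v,w\text{ distinct}).$$

Their convex hull $P_n$ is the *clique partitioning polytope*. It is full-dimensional, and its facets are used as cutting planes [8, 15].

Letchford & Sørensen [13] obtained two families of facets by replacing the nodes of known inequalities with node sets. For one family, they asked for the exact condition on the cardinalities. For the other, they conjectured that certain linear inequalities suffice. This raises a more basic question: *what can such a condition look like?* In particular, is there any reason for it to be linear?

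In this paper, we answer the question for all patterns whose right-hand side is $O(n)$. When every set is free to grow, linear inequalities and congruences always suffice (Theorem 3). When some sets are held at one node, polynomial conditions $p\ne0$ also appear, but nothing else does, and every combination occurs (Theorem 4). For example, there is a family that gives a facet exactly when $t_2\neq t_1^2$, but no family of this kind gives a facet exactly when $t_2=t_1^2$.

Section 2 covers earlier work. Section 3 restricts the possible conditions, and Section 4 constructs families that realise them.

We write $\mathbb N=\{0,1,\dots\}$, and $\binom d2=d(d-1)/2$ for every integer $d$. The edges inside $S$ form $E(S)$, and those between $S$ and $T$ form $E(S:T)$. The corresponding sums of variables are $x(S)$ and $x(S:T)$. A *root* of an inequality is a CPP solution at which it is tight.

## 2 Literature Review

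Grötschel & Wakabayashi [9] proved that the *2-partition* inequality

$$x(S:T)-x(S)-x(T)\le\min\{|S|,|T|\}$$

defines a facet precisely when $|S|\ne|T|$. Weighted versions appear in [5, 15]. Facets of $P_n$ remain facets when nodes with zero coefficients are added [1, 5].

The odd wheel inequalities of Chopra & Rao [4] were extended by Sørensen [18], who replaced the rim nodes with sets but kept a single hub node. In [13], the hub also becomes a set, giving the *generalised odd wheel* (GOW) inequalities

$$\sum_{k=1}^{\ell}\big(x(H:S_k)-x(S_k)-x(S_k:S_{k+1})\big)-\lfloor \ell/2\rfloor\,x(H)\le\lfloor \ell/2\rfloor\,|H|,$$

where $\ell\ge3$ is odd and indices are cyclic. The same paper introduces the *generalised 2-chorded odd cycle* (G2COC) inequalities

$$\sum_{k=1}^{\ell}\big(x(S_k:S_{k+1})-x(S_k)-x(S_k:S_{k+2})\big)\le\Big\lfloor\tfrac12\sum_{k=1}^{\ell}|S_k|\Big\rfloor,$$

where $\ell\geq5$ and the number of nodes is odd. Irmai *et al.* [11] characterised the facets among the chorded cycle inequalities, in which it is the length of the cycle that varies.

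All of these results concern particular families. The complexity of recognising a single facet of other polytopes is studied in [3, 16], and symmetric chains of cones are studied in [12]. Hatami & Norine [10] encoded arbitrary polynomials in linear inequalities between graph densities, but their concern is validity. We know of no published description of the facet conditions that can occur for $P_n$.

We need two classical tools. A subset of $\mathbb N^r$ is *semilinear* if it is defined by a Boolean combination of linear inequalities and congruences with integer coefficients. A *linear set* has the form $\{y^0+\sum_j n_ju^j:n_j\in\mathbb N\}$, where the *base* $y^0$ and the finitely many *periods* $u^j$ lie in $\mathbb N^r$.

**Theorem 1** (Presburger [17]; Ginsburg & Spanier [6])**.** *A subset of $\mathbb N^r$ is semilinear if and only if it is first-order definable in $(\mathbb N,+)$, and if and only if it is a finite union of linear sets. Each description can be computed from the others.*

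**Theorem 2** (Graver [7])**.** *Given an integer matrix $M$, one can compute a finite set $\mathcal G$ of integer vectors in $\ker M$ such that every integer vector in $\ker M$ is a sum of members of $\mathcal G$ from its own orthant.*

## 3 Restrictions on Facet Conditions

A *pattern* is a symmetric integer $c\times c$ matrix $W$, together with a set $F\subseteq\{1,\dots,c\}$ of *fixed* indices. A *size vector* is a vector $s$ of $c$ positive integers with $s_k=1$ for $k\in F$. Split $n=\sum_ks_k$ nodes into sets $S_k$ with $|S_k|=s_k$, and consider the inequality

$$a^Tx:=\sum_kw_{kk}\,x(S_k)+\sum_{k<l}w_{kl}\,x(S_k:S_l)\le\beta(s),\tag{1}$$

where $\beta(s)$ is the maximum of the left-hand side over $P_n$. We call the pattern *linear* if $\beta(s)=O(n)$.

The *profile* $y(C)\in\mathbb N^c$ of a clique $C$ has entries $|C\cap S_k|$. A clique with profile $y$ contributes

$$q(y)=\sum_kw_{kk}\binom{y_k}2+\sum_{k<l}w_{kl}y_ky_l$$

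to (1), and $q(y+y')=q(y)+q(y')+y^TWy'$. A pattern is linear if and only if

$$u^TWu\le0\quad\text{for all }u\ge0\text{ that vanish on }F.\tag{2}$$

Indeed, (2) gives $q(y)=O(\sum_ky_k)$. If (2) fails, it fails for an integer vector $u$, and $q$ grows quadratically on the multiples of $u$.

We call a subset of $\mathbb N^r$ *punctured semilinear* if it is a finite union of sets $\{t\in\Sigma:p(t)\ne0\}$, with $\Sigma$ semilinear and $p$ an integer polynomial.

**Theorem 3.** *For any linear pattern, the graph of $\beta$ is semilinear, and the size vectors for which (1) defines a facet of $P_n$ form a punctured semilinear set. If $F=\emptyset$, they form a semilinear set. All of these sets can be computed from the pattern.*

The proof uses three lemmas. The first is a systematic version of the usual node-swapping argument; see [2, Proposition A.1] for a related dimension formula. Let $\bar x$ list the sums of $x$ over the non-empty sets among the $E(S_k)$ and $E(S_k:S_l)$, and let $D$ be the length of $\bar x$.

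**Lemma 1.** *Suppose that $a\neq0$. Let $\mathcal R$ be a set of roots that is closed under permutations within each $S_k$, and whose affine hull contains all roots. Then (1) defines a facet if and only if the following hold.*

*(a) There are $D$ affinely independent vectors $\bar x$ with $x\in\mathcal R$.*

*(b) For each $k$ with $s_k\ge2$, consider the vectors $y(C)-y(C')$, where $C$ and $C'$ are cliques of one member of $\mathcal R$ and both meet $S_k$. These vectors have rank $c$ if $s_k\ge3$, and rank $c-1$ if $s_k=2$.*

*(c) For all $k,l$, possibly equal, and all distinct nodes $u,u'\in S_k$ and $v,v'\in S_l$, some $x\in\mathcal R$ has $x_{uv}+x_{u'v'}\ne x_{uv'}+x_{u'v}$.*

*Proof.* Take distinct $u,u'\in S_k$ and a vector $\gamma\in\mathbb R^c$, with $\gamma_k=0$ if $s_k=2$. If $u$ and $u'$ lie in cliques $C$ and $C'$, then

$$\sum_l\sum_{v\in S_l\setminus\{u,u'\}}\gamma_l\,(x_{uv}-x_{u'v})=\gamma^T\big(y(C)-y(C')\big).\tag{3}$$

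Note also that, when $s_k=2$, the vectors in (b) have $k$th entry zero.

If (a) fails, the roots satisfy an equation in $\bar x$ that is independent of (1). If (b) or (c) fails, they satisfy a non-trivial equation whose left-hand side changes sign when $u$ and $u'$ are swapped; for (b), use (3). In each case, the face is not a facet.

Now assume (a)–(c), and let $b^Tx$ be constant on the roots. Take $x$ as in (c), and form the alternating sum of $b^Tx$ over the four roots obtained by swapping or not swapping each of the pairs $u,u'$ and $v,v'$. The result is

$$(x_{uv}+x_{u'v'}-x_{uv'}-x_{u'v})(b_{uv}+b_{u'v'}-b_{uv'}-b_{u'v})=0.$$

So, for given $u$ and $u'$, the difference $b_{uv}-b_{u'v}$ takes a single value $\gamma_l$ on $S_l\setminus\{u,u'\}$. Swapping $u$ and $u'$ in any root shows that (3) vanishes, and (b) gives $\gamma=0$. Thus $b$ is constant on each $E(S_k)$ and $E(S_k:S_l)$. By (a), it is a multiple of $a$. □

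**Lemma 2.** *Finite unions, finite intersections and coordinate projections of punctured semilinear sets are punctured semilinear, and can be computed.*

*Proof.* Unions are immediate, and for intersections we multiply the polynomials. Now consider $\{(t,z)\in\Sigma:p(t,z)\ne0\}$, where $p$ has degree $d$ in the single variable $z$. For $j=1,\dots,d+1$, let $z_j(t)$ be the $j$th smallest $z$ with $(t,z)\in\Sigma$, if it exists. A point $t$ lies in the projection if and only if $p(t,z_j(t))\neq0$ for some $j$.

By Theorem 1, the graph of $z_j$ is a finite union of linear sets. On each of them, $z_j$ is a rational affine function of $t$. Otherwise, some integer combination of the periods would equal $(0,z)$ with $z\ne0$, and its positive and negative parts would give two points of the graph with the same $t$. Substituting these affine functions into $p$ and clearing denominators completes the proof. □

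**Lemma 3.** *For a linear pattern, one can compute an integer $L$ and a semilinear set $\mathcal P$, on which the graph of $q$ is semilinear, with the following properties for all $s$.*

*(i) Every clique of every root has its profile in $\mathcal P$.*

*(ii) Call a root "simple" if at most $|F|$ of its cliques have more than $L$ nodes. Every root is an affine combination of simple roots.*

*Proof.* For non-empty $J\subseteq\{1,\dots,c\}$, let $\mathcal P_J$ consist of the vectors $y\in\mathbb N^c$ with support $J$ that satisfy $y_k\le1$ for $k\in F$, and $(Wy)_k\ge w_{kk}$ for $k\in J\setminus F$. Let $\mathcal P$ be the union of these sets. Isolating one node of a root cannot increase $a^Tx$, which gives (i).

Write $\mathcal P_J$ as a union of linear sets. Every period $u$ is supported on $J\setminus F$, and $Wu$ is non-negative there. Hence $u^TWu\geq0$, so $u$ maximises the quadratic form in (2). The first-order condition gives $(Wu)_k\le0$ for $k\notin F$. Therefore $Wu$ vanishes on $J\setminus F$, and

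$$q\Big(y^0+\sum_jn_ju^j\Big)=q(y^0)+\sum_jn_j\big(q(u^j)+(y^0)^TWu^j\big).$$

This shows that the graph of $q$ on $\mathcal P$ is semilinear.

If $J\cap F=\emptyset$, we also have $(y^0)^TWu^j=0$. So a clique of a root that has no fixed node splits into parts with profiles $y^0$ and $u^j$, with total weight zero between any two parts. Let $L$ be twice the largest coordinate sum of a base or period.

Given a root $x$, split all such cliques to obtain a simple root $x^0$. Merging just two parts of one original clique gives another simple root $x'$. The vector $x-x^0$ is the sum of all the resulting vectors $x'-x^0$, which proves (ii). □

*Proof of Theorem 3.* Define a *code* for $s$ to consist of $|F|$ profiles from $\mathcal P\cup\{0\}$, together with a multiplicity $\mu_y\in\mathbb N$ for each non-zero profile $y$ with at most $L$ nodes. We require the profiles, counted with multiplicity, to sum to $s$. A code describes a CPP solution up to permutations within the $S_k$, and every simple root has a code.

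By Lemma 3, the value of $a^Tx$ is a definable function of the code, and its maximum is $\beta(s)$. By Theorem 1, both the graph of $\beta$ and the relation "$z$ is the code of a root for $s$" are semilinear.

We apply Lemma 1 to the simple roots. We may fix the numbers $\min\{s_k,4\}$, since these determine $D$ and whether $a=0$.

- Whether a solution has four nodes as in (c) depends only on the entries of its code, truncated at 4. So (c) is a semilinear condition on $s$.
- The vector $\bar x$ is a polynomial function of the code. So (a) says that there exist $D$ codes of roots for which a certain Gram determinant is non-zero.
- The relation "$y$ and $y'$ are the profiles of two cliques that meet $S_k$ in a simple root for $s$" is semilinear. So (b) also says that there exist tuples, satisfying a semilinear relation with $s$, for which a Gram determinant is non-zero.

By Lemma 2, the conjunction of (a)–(c) is punctured semilinear.

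Finally, suppose that $F=\emptyset$. The vectors in (b) now come from a finite set, and the presence of each is a semilinear condition. Hence (b) is semilinear.

The codes of roots are the optimal solutions of an integer program $\max\{\sum_yq(y)\mu_y:M\mu=s,\ \mu\ge0\}$, and $\bar x$ is linear in $\mu$. Take $\mathcal G$ from Theorem 2. Let $\mathcal G(s)$ contain those $g\in\mathcal G$ for which $\mu$ and $\mu+g$ are both optimal for some $\mu$. Given optimal $\mu$ and $\mu'$, write $\mu'-\mu=\sum_jg^j$ as in Theorem 2. Each $\mu+g^j$ is feasible, so no $g^j$ increases the objective. Since the changes sum to zero, every $g^j$ lies in $\mathcal G(s)$.

Thus the differences of optimal solutions span the same space as $\mathcal G(s)$, and (a) depends only on $\mathcal G(s)$. Each of the finitely many conditions $g\in\mathcal G(s)$ is semilinear, and hence so is (a). All steps are effective. □

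For each fixed $\ell$, the validity results in [13] show that the GOW and G2COC patterns are linear with $F=\emptyset$. (For G2COC with $n$ even, add a node, which cannot decrease $\beta$.) Whether the stated right-hand side equals $\beta(s)$ is also a semilinear condition. So, for each $\ell$, both families have a computable necessary and sufficient facet condition made of linear inequalities and congruences.

## 4 Realising All Possible Conditions

A *linear family* is a linear pattern together with size vectors $s(t)=s^0+\sum_{j=1}^rt_js^j$ for $t\in\mathbb N^r$, where all $s^j\in\mathbb N^c$. Its *facet set* consists of those $t$ for which (1), with $s=s(t)$, defines a facet.

**Theorem 4.** *A subset of $\mathbb N^r$ is the facet set of a linear family if and only if it is punctured semilinear. Given such a set, one can compute a family that realises it and has $|F|=1$.*

Necessity follows from Theorem 3. For sufficiency, we build an inequality whose roots encode a system of linear equations, with coefficients that depend on the cardinalities.

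### 4.1 The construction

There is one fixed node $h$, called the *hub*. Certain node sets $Q$ are called *signals*, and each has a weight $\theta(Q)$. Certain node sets are called *blocks*. Each block has a *scale* $\lambda$, each of its nodes has a *charge* $\chi_u$, and an edge $uv$ inside it has coefficient $-\lambda\chi_u\chi_v$. Blocks are thus weighted 2-partition patterns, as in [5, 15].

The other nodes form three kinds of component.

**Plain signals.** A plain signal $Q$ has two nodes. Their edges to $h$ have coefficient $\theta(Q)$, and the edge between them has coefficient $-\theta(Q)$.

**Rings.** A ring has a modulus $m\ge4$. For each $i$ modulo 3, it has a node $\pi_i$ and a block $\Gamma_i=A_i\cup B_i\cup Z_i$. The cardinalities $|A|$, $|B|$ and $|Z|=m|A|+2$ do not depend on $i$. The charges are $-m$ on $A_i$ and $+1$ on $B_i\cup Z_i$.

The signals of the ring are $Q_i=A_i\cup B_{i+1}$, with weight $\sigma_i$, and $\{\pi_i\}$, with weight $\omega_i$. The scale of $\Gamma_i$ is $\lambda_i=\sigma_{i-1}$. The remaining coefficients are as follows.

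| Edges | Coefficient |
|---|---|
| $E(h:A_i)$ | $\lambda_i\binom{m+1}2+\sigma_i+\omega_i$ |
| $E(h:B_i)$ | $\lambda_i$ |
| $E(h:Z_i)$ | $-m\lambda_i$ |
| $h\pi_i$ | $\omega_i$ |
| $E(A_i:B_{i+1})$ | $-\sigma_i$ |
| $E(\pi_i:A_i)$ | $-\omega_i$ |

**The selector block.** We choose a collection $\mathcal N$ of triples of signals. Apart from plain signals, a triple may contain either one signal $Q_i$, or the two signals $Q_i$ and $\{\pi_{i+1}\}$ of one ring. We always include four plain *padding* signals, and put all four triples of them in $\mathcal N$.

For each $N\in\mathcal N$, there is a set $R_N$ of two nodes, called *selectors*. The selectors, with charge $+1$, and one further node $h'$, with charge $-1$, form a block with scale $\lambda_*$. The edge from $h$ to a node $u$ of this block has coefficient $\lambda_*\chi_u$. For $Q\in N$, the edges in $E(R_N:Q)$ have coefficient $-\theta(Q)$.

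All other coefficients are zero. The specified edges that neither meet $h$ nor lie inside a block are called *conflict* edges.

Let $\theta$ denote the vector of all signal weights together with $\lambda_*$. The coefficient vector $a(\theta)$ is an injective linear function of $\theta$. Our inequality is (1) with $a=a(\theta^1)$, where $\theta^1$ gives every signal weight 1 and has $\lambda_*=3$.

This comes from a pattern, whose sets are $\{h\}$, $\{h'\}$, the $R_N$, the plain signals, and the sets $A_i$, $B_i$, $Z_i$, $\{\pi_i\}$. Take the diagonal entry for $h'$ to be $-3$, and those for $h$ and the $\pi_i$ to be 0. Away from $h$, each block contributes a negative multiple of a square to $u^TWu$, and each conflict contributes a non-positive term. So (2) holds with only $h$ fixed.

For a ring, put $K=m(m+3)/2+2$. We allow two cases:

- If $|B|\ge m|A|+2$, put $y^*=|A|$ and $\delta=-1$.
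- If $|B|<m|A|$, put $y^*=\lfloor|B|/m\rfloor+1$ and $\delta=\varepsilon(\varepsilon+3)/2$, where $\varepsilon=my^*-|B|\in\{1,\dots,m\}$.

In both cases we require $y^*\ge13K$, and we put $\varphi^*=Ky^*-\delta$. Note that $\delta\le K-2$.

### 4.2 The roots

For a block $\Gamma$, let $d_\Gamma(C)$ be the total charge of $C\cap\Gamma$. The edges of $\Gamma$ inside a clique $C$ contribute

$$\lambda_\Gamma\sum_{u\in C\cap\Gamma}\binom{\chi_u}2-\lambda_\Gamma\binom{d_\Gamma(C)}2.$$

The first term sums to a constant over any partition. Call a clique *clean* if it contains no conflict edge and has $d_\Gamma\in\{0,1\}$ for every block.

Let the clique of the hub be $\{h\}\cup Y$. If all other cliques are clean, then $a(\theta)^Tx$ equals a constant plus

$$\Phi_\theta(Y)=\sum_{u\in Y}a(\theta)_{hu}-\sum_\Gamma\lambda_\Gamma\binom{d_\Gamma(Y)}2+\sum_{\text{conflict edges }e\in E(Y)}a(\theta)_e.\tag{4}$$

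When $\theta=\theta^1$, any other clique that is not clean makes the value strictly smaller. We now find the maximisers of $\Phi=\Phi_{\theta^1}$.

Suppose that $Y$ has $y$, $y'$ and $\zeta$ nodes in $A_i$, $B_i$ and $Z_i$, and put $d=y'+\zeta-my$. Leaving conflicts aside, $\Gamma_i$ contributes

$$\varphi=\Big(\binom{m+1}2+2\Big)y+y'-m\zeta-\binom d2.$$

We use two rearrangements of this expression:

$$\varphi=Ky-(m+1)\zeta+d-\binom d2,\tag{5}$$

$$\varphi=2y-\binom m2(y-1)+(m+1)y'-\binom{d+m}2.\tag{6}$$

Together they give

$$\varphi\le K(\min\{y,y'\}+1).\tag{7}$$

**Lemma 4.** *The maximum of $\varphi$ is $\varphi^*$. Every maximiser has $y=y^*$ and $\zeta\le1$, and some maximiser has $\zeta=0$.*

*Proof.* We have $d-\binom d2\le1$, with equality for $d\in\{1,2\}$. So the case $|B|\ge m|A|+2$ follows from (5).

In the other case, the point $(y^*,|B|,0)$ has value $\varphi^*$. If $y<y^*$, then (5) gives $\varphi\le K(y^*-1)+1<\varphi^*$. If $y>y^*$, then (6) gives

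$$\varphi-\varphi^*\le2-\binom m2+\binom{m-\varepsilon}2\le3-m<0.$$

Now let $y=y^*$. If $y'<|B|$, then (5) increases when we replace a node of $Z_i$ with one of $B_i$ or, if $\zeta=0$, when we add a node of $B_i$. So a maximiser has $y'=|B|$. By (6), it minimises $\binom{\zeta+m-\varepsilon}2$. This happens at $\zeta=0$, and otherwise only at $\zeta=1$ when $\varepsilon=m$. □

Let $\Psi(Y)$ be the contribution of one ring to $\Phi$, including its internal conflicts. An *$i$-core* is a subset of $\Gamma_i$ that maximises $\varphi$. In the lists below, $\pi=\pi_{i+1}$, $u\in A_{i+1}$, $z\in Z_{i+1}$, and $v,v'$ are distinct nodes of $B_{i+2}$:

$$\{\pi,v\},\qquad\{\pi,v,v'\},\qquad\{u\}\cup U\ \text{ with }U\subseteq\{\pi,v,z\};\tag{8}$$

$$\{\pi\},\qquad\{\pi,v\},\qquad\{u\}\cup U\ \text{ with }U\subseteq\{\pi,z\}.\tag{9}$$

**Lemma 5.** *Let $Y$ be a set of nodes of a ring.*

*(i) $\Psi(Y)\le\varphi^*+3$. Equality holds exactly when, for some $i$, the set $Y$ consists of an $i$-core, the node $\pi_{i+2}$ and a set from (8).*

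*(ii) $\Psi(Y)-|Y\cap Q_{i+1}|\le\varphi^*+2$. Equality holds exactly when $Y$ consists of an $i$-core, the node $\pi_{i+2}$ and a set from (9).*

*(iii) $\Psi(Y)-|Y\cap Q_{i+1}|-|Y\cap\{\pi_{i+2}\}|\le\varphi^*+1$. Equality holds for the same sets as in (ii), except that $\pi_{i+2}$ is optional.*

*Proof.* We may assume that $\Psi(Y)\ge\varphi^*+1\ge K(y^*-1)+3$. Let $n_j=\min\{|Y\cap A_j|,|Y\cap B_j|\}$, and choose $j$ to maximise $n_j$. By (7), $\Psi(Y)\le3K(n_j+1)+3$. Since $y^*\ge13K$, this gives $n_j\ge4K$.

Suppose that $Y$ has $k$ nodes in $B_{j+1}\cup A_{j+2}\cup\{\pi_j\}$. Each of them has at least $n_j$ conflicts with $Y\cap\Gamma_j$, and $n_{j+1}+n_{j+2}\le k$. By (7),

$$\Psi(Y)\le\varphi^*+K(k+2)+3-4Kk,$$

which forces $k=0$. Moreover, $Q_j$ and $Q_{j+2}$ each contain at least $4K$ nodes of $Y$. So, once (i) is proved, only $j=i$ needs to be considered in (ii) and (iii).

Taking $j=i$, we can write $\Psi(Y)$ as the sum of three terms: the value of $\varphi$ on $\Gamma_i$, the number $|Y\cap\{\pi_{i+2}\}|$, and the contribution $\psi$ of $\Gamma_{i+1}\cup\Gamma_{i+2}\cup\{\pi_{i+1}\}$. A node of $Z_{i+2}$ strictly decreases $\psi$, so assume that there is none. Let $y$, $\zeta$, $y'$ and $\kappa$ count the nodes of $Y$ in $A_{i+1}$, $Z_{i+1}$, $B_{i+2}$ and $\{\pi_{i+1}\}$. Then:

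- if $y=0$, we have $\psi=\kappa+y'-\binom{y'}2-m\zeta-\binom\zeta2$;
- if $y=1$, we have $\psi=2-\binom\zeta2-\binom{y'}2$;
- if $y\ge2$, then (6) gives $\psi\le5-\binom m2<0$.

Hence $\psi\le2$, with equality exactly on (8), and $\psi-y-y'\le1$, with equality exactly on (9). All three claims follow. □

A plain signal with $k$ nodes in $Y$ contributes $k-\binom k2\le1$, with equality for $k\in\{1,2\}$. After subtracting $k$, the contribution is at most 0, with equality for $k\in\{0,1\}$. The selector block contributes $3(d-\binom d2)$, where $d$ is its charge in $Y$. This is at most 3, with equality for $d\in\{1,2\}$.

Let $\Phi^*$ be the sum of the maxima over all rings and plain signals. If $Y$ contains a selector $\rho\in R_N$, then the selector block gains at most 3. By the bounds just proved, the other components, after subtracting their conflicts with $\rho$, total at most $\Phi^*-3$. So $\max\Phi=\Phi^*$, and there are two types of maximiser.

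- **Type I.** The set $Y$ misses the selector block, and every other component attains its maximum.
- **Type II.** The set $Y$ contains some $\rho\in R_N$, and the selector block has $d\in\{1,2\}$. The components that have a signal in $N$ attain the bounds obtained after subtracting their conflicts with $\rho$. The other components attain their maxima, and no other selector has a conflict within $Y$.

Call a negatively charged node together with $|\chi_u|$ positively charged nodes of its block a *bundle*. A maximiser uses at most one node of each $Z_i$ and at most three selectors. So the nodes outside it can be split into bundles and single nodes, all of which are clean. Consequently, *the roots are exactly the solutions in which $Y$ maximises $\Phi$ and all other cliques are clean.*

### 4.3 The equations satisfied by the roots

For each ring, define

$$V_i=\sigma_{i-1}(\varphi^*-2y^*)+(\sigma_i+\omega_i)y^*+\sigma_{i+1}+\omega_{i+1}+\omega_{i+2}.$$

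**Lemma 6.** *A function $b^Tx$ is constant on the roots if and only if $b=a(\theta)$ for some real vector $\theta$ that satisfies*

$$\sum_{Q\in N}\theta(Q)=\lambda_*\quad(N\in\mathcal N),\qquad V_0=V_1=V_2\quad\text{for each ring}.\tag{10}$$

*Proof.* First, let $b=a(\theta)$ for an arbitrary $\theta$. By Lemma 4, every $i$-core contributes $\lambda_i(\varphi^*-2y^*)+(\sigma_i+\omega_i)y^*$ to $\Phi_\theta$. Every set in (8) contributes $\sigma_{i+1}+\omega_{i+1}$. Every set in (9) contributes $\omega_{i+1}$, once $\sigma_{i+1}$ has been subtracted for each of its nodes in $Q_{i+1}$.

So, at a maximiser of type I, $\Phi_\theta$ is the total weight of the plain signals plus one term $V_i$ for each ring. At a maximiser of type II, there is an additional term $\lambda_*-\sum_{Q\in N}\theta(Q)$. All choices of the indices $i$ occur in type I, and every $N$ occurs in type II. Hence $b^Tx$ is constant on the roots exactly when (10) holds.

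It remains to show that any $b$ that is constant on the roots has the form $a(\theta)$. Call a maximiser *standard* if it has type I, contains one node of each plain signal, misses all the $Z_i$, and uses a set $\{u\}$ from (8) in each ring.

*Edges inside blocks.* Let $\Gamma$ be a block with negative charge $-m$, where $m=1$ for the selector block. Let $U$ be its set of positively charged nodes. Some standard maximiser misses $\Gamma$, and we may then form the bundles of $\Gamma$ in any way.

Let $u$ be negatively charged, let $v\in U$, and let $U'\subseteq U\setminus\{v\}$ have $m$ nodes. The node $v$ can be left alone or added to the bundle $\{u\}\cup U'$. Therefore

$$b_{uv}+\sum_{v'\in U'}b_{vv'}=0.$$

Since $U'$ is arbitrary and $|U|\ge m+2$, the vector $b$ takes a single value $-\lambda$ on $E(U)$, and $b_{uv}=m\lambda$. Merging two bundles gives $b_{uu'}=-m^2\lambda$ for negatively charged $u$ and $u'$. So $b$ has the required form on $\Gamma$, for some scale $\lambda$.

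*Edges with coefficient zero.* Let $uv$ be such an edge. We claim that some standard maximiser avoids both $u$ and $v$. In a ring, a standard maximiser with an $i$-core uses, outside $\Gamma_i\cup\{\pi_{i+2}\}$, only one freely chosen node of $A_{i+1}$. The three sets $\Gamma_i\cup\{\pi_{i+2}\}$ are disjoint, so one of them misses $u$ and $v$. We can also avoid either node of any plain signal. This proves the claim.

Put $C_u=\{u\}$, unless $u$ is negatively charged. If $u\in A_i$, let $C_u$ be a bundle of $u$ with nodes of $Z_i$. If $u=h'$, let $C_u$ be a bundle of $u$ with a selector that has no conflict with $v$; the padding triples provide one. Define $C_v$ similarly.

There is a root containing the cliques $C_u$ and $C_v$, and merging them gives another root. So $b$ sums to zero on $E(C_u:C_v)$, and all of these edges have coefficient zero in $a$. Induction on the number of negatively charged nodes among $u,v$ now gives $b_{uv}=0$.

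It follows that, on the roots, $b^Tx$ is a constant plus the expression (4) formed from $b$ and the scales just found. This expression must take the same value at all maximisers.

*Signals.* Comparing the three non-empty subsets of a plain signal $Q=\{u,v\}$ gives $b_{hu}=b_{hv}=-b_{uv}$. Call this number $\theta(Q)$.

In a ring, fix an $i$-core and compare the sets in (8). Put $\omega_{i+1}=b_{h\pi}$. The sets $\{\pi,v\}$ show that $b_{hv}$ has a single value $\sigma_{i+1}$ on $B_{i+2}$. The sets $\{\pi,v,v'\}$ give $\lambda_{i+2}=\sigma_{i+1}$. The sets $\{u\}$, $\{u,\pi\}$, $\{u,v\}$ and $\{u,z\}$ then give, in turn,

$$b_{hu}=\lambda_{i+1}\binom{m+1}2+\sigma_{i+1}+\omega_{i+1},\quad b_{u\pi}=-\omega_{i+1},\quad b_{uv}=-\sigma_{i+1},\quad b_{hz}=-m\lambda_{i+1}.$$

*Selectors.* Let $R_N=\{\rho,\rho'\}$. Choose a maximiser $Y$ that meets the selector block only in $\rho$ and misses all three signals in $N$. If $Q_{i+1}\in N$, this is done by using the set $\{\pi\}$ from (9).

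The sets $Y\cup\{\rho'\}$ and $Y\cup\{\rho',h'\}$ are also maximisers. So $b_{h\rho'}=\lambda_*$ and $b_{hh'}=-\lambda_*$, and likewise $b_{h\rho}=\lambda_*$.

Finally, let $u$ be a node of a signal $Q\in N$. We obtain another maximiser by adding $u$ to $Y$ or, if $u\in A_{i+1}$, by exchanging $\pi$ for $u$. In both cases, $b_{\rho u}=-\theta(Q)$. The same holds for $\rho'$, and so $b=a(\theta)$. □

The vector $\theta^1$ satisfies (10) and has $\lambda_*\ne0$. Hence *our inequality defines a facet if and only if $\theta=0$ is the only solution of (10) with $\lambda_*=0$.*

### 4.4 Encoding the condition

*Proof of Theorem 4.* We set $\lambda_*=0$ in (10), and build the system in stages.

*Linear equations.* The four padding triples force the padding signals to have weight zero. So we can use these signals to fill up triples. In particular, we can force a plain signal to have weight zero. We can also create a new plain signal whose weight is minus the sum of one or two existing plain weights, or equals $-\sigma_i$, or equals $-(\sigma_i+\omega_{i+1})$.

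By repeating these operations, we can impose any homogeneous linear equation with rational coefficients on the existing signal weights. The weights of the auxiliary signals are uniquely determined by the existing ones.

*Multiplication.* Suppose that a plain signal has weight $\xi$. Add a ring, and impose

$$\sigma_1=\sigma_2=\omega_0=0,\qquad\omega_1=-\xi-(K-3)\sigma_0.$$

The equation $V_0=V_1$ becomes $\sigma_0\big((K-3)y^*-\delta\big)+\omega_1(y^*-1)=0$, that is,

$$\sigma_0=g\,\xi,\qquad\text{where}\quad g=\frac{y^*-1}{K-3-\delta}.\tag{11}$$

The denominator equals $-1$ if $|B|<m|A|$ and $m$ divides $|B|$. Otherwise, it is positive. The remaining equation $V_0=V_2$ determines $\omega_2$ uniquely, since $y^*\ne1$. So the ring multiplies $\xi$ by $g$, and introduces no further freedom or constraint.

Now let $|A|$ and $|B|$ be affine functions of $t$ with coefficients in $\mathbb N$, such that the requirements of Subsection 4.1 hold for all $t$. Then $g$ is a function of $t$. Let $\mathcal A$ be the $\mathbb Q$-algebra generated by all such functions.

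Given $f\in\mathcal A$, start from one plain signal with weight $\xi$. Use rings to form each monomial of $f$ times $\xi$, and impose $f(t)\,\xi=0$. Every weight is determined by $\xi$, and this is the only constraint on $\xi$. We obtain a linear family, with one fixed node, whose facet set is $\{t:f(t)\ne0\}$.

*The available zero sets.* It remains to show that the complement of every punctured semilinear set is the zero set of a member of $\mathcal A$. These zero sets are closed under finite unions (take products) and finite intersections (take sums of squares). Also, the negation of a linear inequality over the integers is a linear inequality, and the negation of a congruence is a disjunction of congruences. So three cases suffice. Below, $\ell_1$ and $\ell_2$ are affine functions with coefficients in $\mathbb N$.

1. *Polynomial equations.* Take $m=4$, $|A|=t_j+13K$ and $|B|=4|A|+2$. Then $g=(|A|-1)/(K-2)$. So $\mathcal A$ contains each $t_j$, and hence every polynomial.

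2. *The inequality $\ell_1(t)\ge\ell_2(t)$.* Take $m=4$, $|A|=2\ell_2+13K$ and $|B|=4(2\ell_1+13K+1)$. If $\ell_1\ge\ell_2$, then $|B|\ge4|A|+4$, and $g=(|A|-1)/(K-2)$. Otherwise, $|B|<4|A|$ and $g<0$. So $(K-2)g-|A|+1$ vanishes exactly when the inequality holds.

3. *The congruence $\ell_1(t)\equiv0\pmod m$.* Every congruence can be written in this form with $m\ge4$. Take $|A|=|B|=\ell_1+13Km$. If the congruence holds, then $g=-|B|/m$. Otherwise, $g>0$. So $mg+|B|$ vanishes exactly when the congruence holds.

The whole construction is effective. □

We close with some consequences.

**Corollary.** *The following hold for linear families.*

*(i) If $r=1$, the facet set is eventually periodic.*

*(ii) The set $\{t:t_2\ne t_1^2\}$ is a facet set, but its complement is not.*

*(iii) One can decide whether a given family contains a facet.*

*(iv) One can decide whether all members of a given family define facets when $F=\emptyset$, but not when $|F|=1$.*

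*Proof.* A non-zero polynomial in one variable has finitely many zeros, which gives (i).

Write the facet set as a finite union of sets $\{t\in\Sigma:p(t)\ne0\}$ with $\Sigma$ a linear set. Such a piece is non-empty exactly when substituting the parametrisation of $\Sigma$ into $p$ gives a non-zero polynomial. This proves (iii). Moreover, an infinite piece contains infinitely many collinear points, as one sees by moving from any of its points along a non-zero period. A parabola does not, which, together with Theorem 4, gives (ii).

The first part of (iv) follows from Theorems 1 and 3. For the second, realise $\{t:p(t)\ne0\}$ by Theorem 4. By Matiyasevich's theorem [14], no algorithm decides whether an integer polynomial has a zero in non-negative integers. □

Two questions remain open. We do not know whether every semilinear set is the facet set of a linear family with $F=\emptyset$. Nor do we know which conditions occur for patterns that violate (2), where the right-hand side can grow quadratically.

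## References

[1] H.-J. Bandelt, M. Oosten, J.H.G.C. Rutten, and F.C.R. Spieksma. Lifting theorems and facet characterization for a class of clique partitioning inequalities. *Oper. Res. Lett.*, 24:235–243, 1999.

[2] A. Bhardwaj, C. Chen, and V. Narayanan. Optimal cuts and optimal faces of exact max-cut semidefinite relaxations. arXiv:2609.36827, 2026.

[3] R. Chen and H. Zhu. The complexity of recognizing facets for the knapsack polytope. arXiv:2211.03311, 2022.

[4] S. Chopra and M.R. Rao. The partition problem. *Math. Program.*, 59:87–115, 1993.

[5] M. Deza, M. Grötschel, and M. Laurent. Clique-web facets for multicut polytopes. *Math. Oper. Res.*, 17:981–1000, 1992.

[6] S. Ginsburg and E.H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.*, 16:285–296, 1966.

[7] J.E. Graver. On the foundations of linear and integer linear programming I. *Math. Program.*, 9:207–226, 1975.

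[8] M. Grötschel and Y. Wakabayashi. A cutting plane algorithm for a clustering problem. *Math. Program.*, 45:59–96, 1989.

[9] M. Grötschel and Y. Wakabayashi. Facets of the clique partitioning polytope. *Math. Program.*, 47:367–387, 1990.

[10] H. Hatami and S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.*, 24:547–565, 2011.

[11] J. Irmai, L.F. Naumann, and B. Andres. Chorded cycle facets of the clique partitioning polytope. arXiv:2411.03407, 2024.

[12] D.V. Le and T. Römer. Theorems of Carathéodory, Minkowski-Weyl, and Gordan up to symmetry. arXiv:2110.10657, 2021.

[13] A.N. Letchford and M.M. Sørensen. New facets of the clique partitioning polytope. Manuscript, revised December 2024.

[14] Y.V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, Cambridge, MA, 1993.

[15] M. Oosten, J.H.G.C. Rutten, and F.C.R. Spieksma. The clique partitioning problem: facets and patching facets. *Networks*, 38:209–226, 2001.

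[16] C.H. Papadimitriou and M. Yannakakis. The complexity of facets (and some facets of complexity). *J. Comput. Syst. Sci.*, 28:244–259, 1984.

[17] M. Presburger. Über die Vollständigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt. In *Comptes Rendus du I Congrès des Mathématiciens des Pays Slaves*, pages 92–101. Warsaw, 1929.

[18] M.M. Sørensen. *A Polyhedral Approach to Graph Partitioning*. PhD thesis, Aarhus School of Business, Denmark, 1995.
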